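# The Gap Between Information Complexity and Wyner Common Information for Multiparty Equality Tests on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyner common information bounds from below the information that parties with independent inputs must reveal in order to compute a function. We ask how much this bound misses when $m$ parties on a broadcast channel test their inputs for forbidden coincidences. A test lists the groups of parties that may share a value; element distinctness and all-equal are examples. We require zero error, take the inputs independent and uniform, and let the alphabet grow with $m$ fixed. When the allowed groups form a matroid, we find the limits of both the information complexity and the Wyner bound. The first is the expected cost of a covering problem with random Pareto weights. The second is the entropy of the matroid polytope. For every nontrivial matroid test they differ, but by at most Euler's constant $\gamma$ nats per party, and $\gamma$ is best possible. The covering formula is an asymptotic lower bound for every test, and it is tight only for matroids. For other tests the Wyner bound can miss order $\log m$ nats per party, which is the largest order possible.

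## I. Introduction

Parties who compute a function by talking in public must reveal something about their inputs. If the inputs $X_1,\dots,X_m$ are independent and $M$ is the transcript, the *information cost* of the protocol is
$$I(X_1\cdots X_m;M)=\sum_v I(X_v;M).$$
Its infimum over protocols whose transcript determines the function value $Z$ is the *information complexity*. This is also the least total rate of interactive broadcasting that computes $Z$ on long blocks of inputs [1], [2].

Independent inputs remain independent given a transcript. If we keep only this property of $M$, the infimum becomes the Wyner common information [3], [4] of $X_1Z,\dots,X_mZ$. For two parties this lower bound is a case of the tension bound of [5]. Rajakrishnan, Sundara Rajan and Prabhakaran [6] evaluated it for the equality of two uniform inputs. They proved it tight for a ternary alphabet. For large alphabets it tends to 2 bits, while their protocol costs 3.667 bits.

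With two parties there is only one coincidence to test. With more parties there are many equality tests, and we ask how the error of the Wyner bound depends on the test.

**Definition 1.** An *equality test* on $V=\{1,\dots,m\}$ is a family $\mathcal I$ of *allowed* subsets of $V$. It is closed under taking subsets, contains all singletons, and does not contain $V$. Its *circuits* are the minimal sets that are not allowed. For inputs in $[k]=\{1,\dots,k\}$, its value is $Z=1$ if $\{v:X_v=j\}\in\mathcal I$ for every letter $j$, and $Z=0$ otherwise.

Throughout, the inputs are independent and uniform on $[k]$, and information is measured in nats. We give party $v$ a weight $w_v>0$ and put
$$IC_k(w)=\inf_M\sum_v w_vI(X_v;M),\qquad W_k(w)=\inf_Q\sum_v w_vI(X_v;Q).$$
Here $M$ ranges over transcripts that determine $Z$. The variable $Q$ ranges over all finite random variables that determine $Z$ and make the inputs conditionally independent. For two parties and unit weights, $W_k$ is the bound of [6].

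Two quantities describe the answer. Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and write $w/U$ for the vector $(w_v/U_v)_v$. Define
$$\kappa(t)=\min_{S\in\mathcal I}\sum_{v\notin S}t_v,\qquad \Phi(w)=\mathbb E\,\kappa(w/U).$$
Thus $\kappa(t)$ is the least weight of a *cover*, that is, a set meeting every circuit. Next, let $\mathcal P$ be the convex hull of the indicator vectors of the allowed sets. Its entropy in the sense of [7] is
$$H_{\mathcal I}(w)=\min_{\pi\in\mathcal P}\sum_v w_v\ln\frac1{\pi_v}.$$

**Theorem 1.** *If the allowed sets of an equality test are the independent sets of a matroid, then for all positive weights*
$$\lim_{k\to\infty}IC_k(w)=\Phi(w),\qquad \lim_{k\to\infty}W_k(w)=H_{\mathcal I}(w),$$
*and*
$$0<\Phi(w)-H_{\mathcal I}(w)\le\gamma\sum_v w_v. \tag{1}$$
*Euler's constant $\gamma=0.577\ldots$ cannot be replaced by a smaller universal constant.*

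**Example 1** (at most $r$ parties per letter). Allow the sets of size at most $r$, where $1\le r<m$, and take unit weights. The $i$th smallest of the $U_v$ has mean reciprocal $m/(i-1)$, and symmetry gives $\pi_v=r/m$. Hence
$$\Phi=m\sum_{i=r}^{m-1}\frac1i,\qquad H_{\mathcal I}=m\int_r^m\frac{dx}{x}.$$
The Wyner bound replaces a harmonic sum by its integral. Testing whether all inputs are equal ($r=m-1$) costs $m/(m-1)$. Element distinctness ($r=1$) costs $m(1+\frac12+\dots+\frac1{m-1})$, against a Wyner bound of $m\ln m$. This proves the last sentence of Theorem 1.

Both the formula for the information complexity and the bounded gap depend on the matroid assumption.

**Theorem 2.** *For every equality test whose circuits have at most $d$ elements, and all positive weights,*
$$\Pr(Z=1)\,\Phi(w)\le IC_k(w)\le d\,\Phi(w)+O\!\left(\frac{\ln k}{k}\right),$$
*where the implied constant depends only on $m$ and $w$. If the test is not a matroid, then $\liminf_k IC_k(w)>\Phi(w)$ for every positive $w$.*

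**Theorem 3.** *With unit weights, every equality test has $\limsup_k IC_k\le m(1+\ln m)$. There is an absolute constant $c>0$ such that, for infinitely many $m$, some test has*
$$\liminf_{k\to\infty}\,(IC_k-W_k)\ge c\,m\ln m.$$

The closest earlier exact results concern AND. Ma and Ishwar [8] solved two-party AND for independent inputs. Braverman, Garg, Pankratov and Weinstein [9] solved it for all distributions using a "buzzer" protocol. Their constant of $2/\ln2$ bits for sparse set disjointness is the value that Example 1 takes at $m=2$. Filmus, Hatami, Li and You [10] proved a multiparty buzzer protocol optimal for distributions supported on the all-zero, all-one and unit vectors. Recent broadcast results such as [11] determine information costs of other problems up to constant factors. We know of no earlier exact limit for multiparty element distinctness, or of a characterization such as the one given by Theorems 1 and 2.

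Our lower bound in terms of $\Phi$ follows the separate-convexity principle of Ma and Ishwar [2]. The new ingredient is the function to which it is applied. Our protocols generalize the buzzer by running an ascending auction for each letter. The random values $w_v/U_v$ are the priorities used in priority sampling [12]. Ascending auctions for matroids were studied in [13], and the link between efficient clock auctions and substitutability in [14]. Theorem 2 shows that no protocol, auction or otherwise, attains $\Phi$ in the limit outside matroids.

## II. Problem Formulation

A protocol is a finite sequence $M=(M_1,M_2,\dots)$ of broadcast messages from finite alphabets. Write $M^i=(M_1,\dots,M_i)$. The sender $v$ of $M_i$ is determined by $M^{i-1}$ and may use private randomness, so that
$$M_i-(X_v,M^{i-1})-X_{-v}$$
is a Markov chain. The protocol is *valid* if $H(Z|M)=0$.

By induction on $i$, the inputs are independent given $M^i$, and each message changes the posterior of its sender's input only. In particular, $IC_k\ge W_k$.

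Let $Q$ be any variable admitted in the definition of $W_k$, and let $q$ be a value on which $Z=1$. Then
$$\{v:\Pr(X_v=j\mid Q=q)>0\}\in\mathcal I\quad\text{for every }j. \tag{2}$$
Indeed, given $q$, all these parties hold $j$ together with positive probability. Also, the probability that some two inputs coincide is at most $m^2/k$, so $\Pr(Z=0)\le m^2/k$.

We write $t(S)=\sum_{v\in S}t_v$, and $t_{(2)}$ for the second largest coordinate of $t$. On $\mathbb R_+^V$ the function $\kappa$ is nondecreasing, homogeneous of degree one and superadditive. It vanishes when the support of $t$ is allowed. Since singletons are allowed, $\kappa(t)\le(m-1)t_{(2)}$. For $T=w/U$ we have $\Pr(T_{(2)}>s)=O(s^{-2})$, so $\Phi$ is finite. For $p\ge w_v$,
$$\Pr(T_v\ge p)=\frac{w_v}{p},\qquad \mathbb E\big[T_v\mathbf 1\{T_v<p\}\big]=w_v\ln\frac p{w_v}. \tag{3}$$

### A. Lower bounding information complexity via random covers

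Let $\partial_v$ denote the left partial derivative in coordinate $v$.

**Lemma 1.** *Let $g$ be continuous, piecewise linear and homogeneous of degree one on $\mathbb R_+^V$, with $0\le g\le C\kappa$. Suppose that for all $v$, all $s>0$ and all $a\in\mathbb R_+^V$,*
$$\mathbb E\,\partial_vg\big(s,(a/U)_{-v}\big)\le1, \tag{4}$$
*where $s$ occupies coordinate $v$. Then*
$$IC_k(w)\ge\mathbb E\,g(w/U)-C\Pr(Z=0)\,\Phi(w).$$

*Proof.* Put $G(a)=\mathbb E\,g(a/U)$ and $F(a)=G(a)+\sum_va_v\ln a_v$. We first show that $F$ is convex in each coordinate.

Fix $a_{-v}$ and let $h(s)=\mathbb E\,g(s,(a/U)_{-v})$. This function is Lipschitz, and $h'\le1$ almost everywhere by (4). For $a_v>0$,
$$G(a)=a_v\int_{a_v}^\infty\frac{h(s)}{s^2}\,ds.$$
Therefore $\partial F/\partial a_v$ is locally Lipschitz on $(0,\infty)$, and almost everywhere
$$\frac{\partial^2F}{\partial a_v^2}=\frac{1-h'(a_v)}{a_v}\ge0.$$
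Dominated convergence gives continuity at $a_v=0$, so convexity holds on $[0,\infty)$.

Now take a valid protocol and put $a_v^i(j)=w_v\Pr(X_v=j\mid M^i)$. For each $j$, the vector $a^i(j)$ is a martingale in $i$ that moves one coordinate at a time. Hence $\sum_jF(a^i(j))$ is a submartingale. Initially $\sum_jG(w/k)=G(w)$. The expected change in the terms $a_v\ln a_v$ is the weighted information cost. Writing $a(j)$ for the final vectors, we get
$$\sum_vw_vI(X_v;M)\ge G(w)-\mathbb E\sum_jG(a(j)).$$
If $Z=1$, every $G(a(j))$ vanishes by (2). If $Z=0$, superadditivity and $\sum_ja(j)=w$ give $\sum_jG(a(j))\le C\Phi(w)$. ∎

Since $\partial_v\kappa\le1$, we may take $g=\kappa$. Thus, for every test,
$$IC_k(w)\ge\Pr(Z=1)\,\Phi(w). \tag{5}$$

### B. Upper bounding information complexity via ascending auctions

Fix $\delta\in(0,1]$. In an *ascending auction*, party $v$ has a value $t_v\in[w_v,\infty]$ and starts active at price $w_v$. At each step, a deterministic rule uses the history to select an active party and ask it a strictly higher price $p\in\delta\mathbb N$. The party accepts if $t_v\ge p$, and otherwise quits for good. The rule may stop only when the active set is allowed.

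The *loss* is the sum of the values of the parties who quit. Call the auction *tame* if it never asks a price above $m(t_{(2)}+1)$. A tame auction terminates whenever at most one value is infinite.

---

**Protocol 1: Equality testing by auctions**

1. Party $v$ gives its own letter $X_v$ the value $\infty$. For each other letter it privately draws an independent value distributed as $w_v/U_v$.
2. The parties publicly run one auction for each letter. An auction is aborted if it is about to ask a price above $k$.
3. Each party whose own letter's auction was aborted announces its input. The others say "pass".

---

A party never quits the auction for its own letter. So if the auction for $j$ finishes, the holders of $j$ form an allowed set. If it is aborted, they are identified in step 3. The protocol is therefore finite and valid.

**Lemma 2.** *For a tame auction, Protocol 1 has weighted cost at most $\mathbb E[\mathrm{loss}]+O(\ln k/k)$. Here the loss is evaluated at $T=w/U$, and the implied constant depends only on $m$ and $w$.*

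*Proof.* Let $N$ be the transcript of step 2, and let $D_v$ be the message of $v$ in step 3. By conditional independence,
$$I(X_v;M)\le I(X_v;N)+H(D_v).$$
Another party holds $X_v$ with probability at most $m/k$. If none does, tameness shows that the auction for $X_v$ is aborted only when $m(\max_{u\ne v}T_u+1)>k$. Thus $v$ passes except with probability $O(1/k)$, and $H(D_v)=O(\ln k/k)$.

Let $P^\circ(\cdot\mid X_{-v})$ be the law of $N$ when $v$ instead draws all $k$ of its values at random. Then
$$I(X_v;N)\le I(X_v;N\mid X_{-v})\le\mathbb E\ln\frac{P(N\mid X)}{P^\circ(N\mid X_{-v})}.$$
The two laws differ only in the auction for $X_v$. There $v$ accepts every price, ending at some $p\le\max(k,w_v)$. By (3), the likelihood ratio is exactly $p/w_v$.

Let $p_v=p_v(T_{-v})$ be the final price of $v$ in the unaborted auction with values $(\infty,T_{-v})$. If no other party holds $X_v$, then $p\le p_v$. Hence
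$$I(X_v;N)\le\mathbb E\ln(p_v/w_v)+O(\ln k/k).$$
With a finite value $T_v$, the auction follows the same course until $v$ refuses a price. So $v$ quits exactly when $T_v<p_v$. By (3),
$$\mathbb E[\mathrm{loss}]=\sum_vw_v\,\mathbb E\ln(p_v/w_v).\qquad∎$$

### C. Bounding Wyner common information

**Lemma 3.** *For every test, $W_k(w)\ge\Pr(Z=1)H_{\mathcal I}(w)$. In the other direction, let $A$ be a random vector taking finitely many values in $\mathbb R_+^V$, each with allowed support. If*
$$\mathbb EA_v=1\ \text{ for all }v,\qquad \mathbb E\prod_{v\in S}A_v\le1\ \text{ for all }S\subseteq V, \tag{6}$$
*then $\limsup_kW_k(w)\le\sum_vw_v\mathbb E[A_v\ln A_v]$.*

*Proof.* Take a value $q$ on which $Z=1$, and let $k\pi_v$ be the support size of $X_v$ given $q$. The vector $\pi$ is the average over $j$ of the indicator vectors in (2), so $\pi\in\mathcal P$. Therefore
$$\sum_vw_v\big(\ln k-H(X_v|Q=q)\big)\ge\sum_vw_v\ln(1/\pi_v)\ge H_{\mathcal I}(w).$$
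For other values of $q$ the left side is nonnegative. Averaging proves the first claim.

For the second claim, let $\mu$ be the law of $A$. For a list $q=(a^1,\dots,a^k)$ of values of $A$, set
$$\Pr(Q=q\mid X=x)=\prod_j\mu(a^j)\prod_va_v^{x_v}.$$
The sum over $q$ is $\prod_j\mathbb E\prod_{v:x_v=j}A_v$. It is at most one by (6). It equals one when the $x_v$ are distinct, and zero when $Z=0$. With the remaining probability, put $Q=x$. Then $Q$ determines $Z$ and makes the inputs independent, and
$$\Pr(X_v=j\mid Q=q)=a_v^j\Big/\sum_la_v^l.$$

We have $I(X_v;Q)=\mathbb E\ln\big(kP(X_v|Q)\big)$. Inputs that are not all distinct contribute at most $m^2\ln k/k$. Given distinct inputs $x$, the $a^j$ are independent. The vector $a^{x_v}$ has law $a_v\mu(a)$, and the vectors of the $k-m$ unused letters have law $\mu$. The conditional expectation is thus
$$\mathbb E[A_v\ln A_v]+\mathbb E\ln\frac{k}{\sum_la_v^l}.$$
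The denominator is at least the smallest positive value of $A_v$. For fixed $\varepsilon>0$, Chebyshev's inequality shows that it exceeds $(1-\varepsilon)k$ except with probability $O(1/k)$. So the last term has limit superior at most zero. ∎

## III. Information Complexity of Equality Tests versus Wyner Common Information

### A. Matroid tests

We prove Theorem 1. Let $\mathrm{rk}$ be the rank function. We use the standard facts about the greedy algorithm and the matroid polytope [15].

*The information complexity.* Run an auction in phases $n=1,2,\dots$. In phase $n$, visit the parties in order. Ask $v$ the price $n\delta$ if $w_v<n\delta$ and $v$ lies in a circuit contained in the current active set. Stop when that set is allowed.

The active set only shrinks. Hence $v$ can quit only in phase $\lfloor t_v/\delta\rfloor+1$, and it does so exactly when it then lies in a circuit of the active set. This is the reverse greedy algorithm for the rounded values $\delta\lfloor t_v/\delta\rfloor$. It leaves a basis of maximum rounded weight, so the loss is at most $\kappa(t)+m\delta$.

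When the price $n\delta$ is asked, all members of the circuit have value at least $(n-1)\delta$. A circuit has at least two members, so the auction is tame. Letting $\delta\to0$ in Lemma 2 and using (5) gives
$$IC_k(w)=\Phi(w)+O(\ln k/k).$$

*The Wyner bound.* Let $\pi$ attain $H_{\mathcal I}(w)$; all its coordinates are positive. Chekuri, Vondrák and Zenklusen [16, Theorem 1.1] prove the following. For each $\pi$ in a matroid polytope there is a random independent set $R$ with
$$\Pr(v\in R)=\pi_v,\qquad \Pr(S\subseteq R)\le\prod_{v\in S}\pi_v\quad\text{for all }S.$$
Lemma 3 with $A_v=\mathbf 1\{v\in R\}/\pi_v$ gives $W_k(w)\to H_{\mathcal I}(w)$.

*The gap is positive.* For $T=w/U$, the maximum-weight basis is almost surely unique. It contains $v$ exactly when $T_v$ exceeds a finite threshold $\tau_v(T_{-v})$. Put $p_v=\max(w_v,\tau_v)$. By (3), the inclusion probabilities are $y_v=\mathbb E[w_v/p_v]$, and they form a point of $\mathcal P$. By (3) and Jensen's inequality,
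$$\Phi(w)=\sum_vw_v\,\mathbb E\ln\frac{p_v}{w_v}\ge\sum_vw_v\ln\frac1{y_v}\ge H_{\mathcal I}(w).$$
Take $v$ in a circuit $C$. The strictly lightest member of a circuit is in no maximum-weight basis, so $\tau_v\ge\min_{u\in C\setminus\{v\}}T_u$. Thus $p_v$ is unbounded, hence not constant, and the first inequality is strict.

*The gap is at most $\gamma\sum_v w_v$.* Put $\lambda_v=w_v/\pi_v$. First-order optimality says that $\pi$ maximizes $\sum_v\lambda_vy_v$ over $y\in\mathcal P$. Evaluating this maximum greedily gives
$$\int_0^\infty\pi(\{v:\lambda_v>s\})\,ds=\int_0^\infty\mathrm{rk}\{v:\lambda_v>s\}\,ds.$$
Since $\pi(S)\le\mathrm{rk}(S)$ for all $S$, equality holds on each of these level sets.

Let $V_1,V_2,\dots$ be the classes on which $\lambda$ is constant, with values $\lambda^{(1)}>\lambda^{(2)}>\cdots$. Put $S_i=V_1\cup\dots\cup V_{i-1}$, so that $\pi(S_i)=\mathrm{rk}(S_i)$. We apply the Poisson clock argument of [17] to each class.

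Let each $v$ arrive at an independent exponential time of rate $w_v$, and let $E_x$ be the set of arrivals by time $x$. Define
$$\Sigma_i=\mathrm{span}\big(S_i\cup(E_x\cap V_i)\big),\qquad\rho_i(x)=\mathbb E\,\mathrm{rk}(\Sigma_i)-\mathrm{rk}(S_i).$$
An arrival in $V_i$ increases this rank exactly when it is outside $\Sigma_i$. Also,
$$\pi(V_i\cap\Sigma_i)\le\pi(\Sigma_i)-\pi(S_i)\le\mathrm{rk}(\Sigma_i)-\mathrm{rk}(S_i).$$
It follows that
$$\rho_i'(x)=\lambda^{(i)}\,\mathbb E\,\pi(V_i\setminus\Sigma_i)\ge\lambda^{(i)}\big(\pi(V_i)-\rho_i(x)\big).$$
Since $\rho_i(0)=0$, submodularity of the rank and integration give
$$\mathbb E\,\mathrm{rk}(E_x)\ge\sum_i\rho_i(x)\ge\sum_v\pi_v(1-e^{-\lambda_vx}). \tag{7}$$

Now let $R_s=\{v:T_v>s\}$. The greedy algorithm gives $\kappa(T)=\int_0^\infty(|R_s|-\mathrm{rk}R_s)\,ds$. The set $R_s$ contains each $v$ independently with probability $\min(1,w_v/s)\ge1-e^{-w_v/s}$, so it stochastically dominates $E_{1/s}$. By (7),
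$$\Phi(w)\le\sum_v\int_0^\infty\Big[\min\Big(1,\frac{w_v}s\Big)-\pi_v\big(1-e^{-\lambda_v/s}\big)\Big]ds.$$
Over $[0,L]$ with $L$ large, the first term integrates to $w_v(1+\ln(L/w_v))$. The second integrates to $w_v(1-\gamma+\ln(L/\lambda_v))+o(1)$, by integration by parts and $\int_\varepsilon^\infty e^{-x}x^{-1}dx=-\gamma-\ln\varepsilon+o(1)$. Each full integral therefore equals $w_v(\gamma+\ln(1/\pi_v))$. This proves (1) and completes Theorem 1. ∎

### B. Tests that are not matroids

We prove Theorem 2. Its first inequality is (5).

*The upper bound.* We run the covering algorithm of Bar-Yehuda and Even [18] as an auction. Start with counters $\ell_v=0$. While the active set is not allowed, choose a circuit inside it by a fixed rule. For each member $v$, add $\delta$ to $\ell_v$, and ask the price $\ell_v$ if $\ell_v>w_v$.

We always have $\ell_v\le t_v+\delta$. Every circuit meets a minimum cover, so after $n$ rounds
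$$n\delta\le\kappa(t)+m\delta\le m(t_{(2)}+1).$$
Asked prices are at most $n\delta$, so the auction is tame. A party that quits has $t_v<\ell_v$. The loss is thus at most $\sum_v\ell_v\le dn\delta\le d(\kappa(t)+m\delta)$. Apply Lemma 2 and let $\delta\to0$.

*The strict inequality.* By the local form of the exchange axiom [15, Ch. 39], a test that is not a matroid has a set $K$ and distinct $v,u,u'\notin K$ such that
$$K\cup\{v\},\ K\cup\{u,u'\}\in\mathcal I,\qquad K\cup\{v,u\},\ K\cup\{v,u'\}\notin\mathcal I.$$
Put $D=K\cup\{v,u,u'\}$ and $z=t(V\setminus D)$. Let $\beta(t)$ be the positive part of the minimum of the linear forms
$$t_u-z,\quad t_{u'}-z,\quad 4t_u-t_v,\quad 4t_{u'}-t_v,\quad t_v-t_u-t_{u'}-z,$$
$$t_x-t_v-4t_u-4t_{u'}-z\qquad(x\in K).$$
As $D$ is not allowed, $\beta(t)\le\min_{x\in D}t_x\le\kappa(t)$. We show that $g=\kappa+\beta/16$ satisfies (4).

Call $x$ *forced* at $t$ if it belongs to every maximum-weight allowed set. In that case $\partial_x\kappa=0$. For $x\notin D$ we have $\partial_x\beta\le0$, so (4) holds. For $x\in D$ we have $\partial_x\beta\le4\cdot\mathbf 1\{\beta>0\}$, because the left derivative of a nonnegative function is nonpositive at a zero. Hence
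$$\partial_xg\le1-\mathbf 1\{x\text{ forced}\}+\tfrac14\mathbf 1\{\beta>0\}. \tag{8}$$

*Case I: $x\in K\cup\{v\}$.* Suppose $\beta(t)>0$. A set missing an element of $K$ weighs less than $K$. A set containing $K$ but not $v$ weighs at most $t(K)+t_u+t_{u'}+z<t(K)+t_v$. So $x$ is forced, and the right side of (8) is at most one.

*Case II: $x\in\{u,u'\}$.* By symmetry take $x=u$. Suppose $\beta(t)>0$, and replace $t_{u'}$ by $4t_{u'}$. The elements of $K$ remain forced. An allowed set containing $K$ but not $u$ contains at most one of $v,u'$. Its new weight is at most
$$t(K)+4t_{u'}+z<t(K)+4t_{u'}+t_u.$$
So $u$ is forced at the new point. The law of $4a_{u'}/U_{u'}$ is that of $a_{u'}/U_{u'}$ conditioned on $U_{u'}\le1/4$. With coordinate $u$ held fixed as in (4), it follows that
$$\Pr(\beta>0)\le4\Pr(u\text{ forced}).$$
Taking expectations in (8) gives (4).

Lemma 1 now yields
$$\liminf_kIC_k(w)\ge\Phi(w)+\tfrac1{16}\mathbb E\,\beta(w/U).$$
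We have $\beta>0$ near the point with $t_u=t_{u'}=1$, $t_v=3$, $t_x=12$ on $K$, and all other coordinates small and positive. Since $\beta$ is homogeneous and $w/U$ has positive density on $\{t>w\}$, the last expectation is positive. ∎

### C. A test built from a linear code

We turn to Theorem 3. The auction for element distinctness ends with one active party, so it can be used for every test. Example 1 then gives the general upper bound.

For the separation, let $n$ be a large multiple of 100. Choose a binary linear code $\mathcal C$ of length $n$ whose distance and dual distance both exceed $n/10$. A random subspace of dimension $n/2$ has both properties with high probability, by a union bound, because the binary entropy of $0.1$ is below half a bit. Any $n/10$ coordinates of a uniform codeword are then independent uniform bits.

Divide $m=2n^2$ parties into blocks $B_{i,0},B_{i,1}$ of size $n$, for $i\in[n]$. For $c\in\mathcal C$, put
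$$\mathcal D(c)=\{B_{i,1-c_i}:i\in[n]\}.$$
Allow a set if it avoids all blocks of $\mathcal D(c)$ for some codeword $c$. We claim that
$$\limsup_kW_k\le(1+o(1))\,n^2\ln n, \tag{9}$$
$$\liminf_kIC_k\ge(1.003-o(1))\,n^2\ln n, \tag{10}$$
where $o(1)$ now refers to $n\to\infty$. Since $m\ln m\sim4n^2\ln n$, these bounds prove Theorem 3.

The reason for (10) is that a cheap protocol becomes committed to a codeword while a constant fraction of its work remains. The proof is in the Appendix. A Wyner variable can choose the whole codeword at once, as follows.

*Proof of (9).* Put $r=\lceil n/\ln n\rceil$ and $b=n(1+n/r)$. Independently choose a uniform codeword $c$ and a uniform $r$-subset $J$ of $[n]$. Define a random vector $A$ by these rules:

- On the blocks of $\mathcal D(c)$, put $A=0$.
- For $i\notin J$, put $A=1$ on $B_{i,c_i}$.
- For $i\in J$, independently choose a uniform member of $B_{i,c_i}$. Put $A=b$ at that member and $A=0$ on the rest of the block.

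The support of $A$ is allowed, and $\mathbb EA_v=\frac12\big(1-\frac rn+\frac rn\cdot\frac bn\big)=1$.

To check the rest of (6), fix $S$. If $S$ meets both $B_{i,0}$ and $B_{i,1}$ for some $i$, the product vanishes. Otherwise let $P$ be the set of indices $i$ whose blocks it meets. The probability that $S$ avoids $\mathcal D(c)$ is at most $2^{-\min(|P|,n/10)}$. Given such a $c$ and given $J$, the mean of $\prod_{v\in S}A_v$ is at most
$$\prod_{i\in P}\Big(1+\frac nr\mathbf 1\{i\in J\}\Big).$$
Expanding and using $\Pr(P'\subseteq J)\le(r/n)^{|P'|}$ shows that this has mean at most $2^{|P|}$. It is also always at most $(1+n/r)^r$, which is at most $2^{n/10}$ for large $n$. So (6) holds. Finally,
$$\mathbb E[A_v\ln A_v]=\tfrac12(1+r/n)\ln b=(\tfrac12+o(1))\ln n,$$
and Lemma 3 gives (9). ∎

## IV. Conclusion

For independent uniform inputs on a growing alphabet, we found the limiting information complexity and Wyner common information of every matroid equality test. The Wyner bound loses a positive amount on each such test, and the supremum of the loss per party is Euler's constant. Matroids are exactly the tests for which the random cover bound is asymptotically tight. Over all tests, the loss per party can reach order $\log m$ and no more. The exact information complexity of tests that are not matroids remains open, already for the three-party test $X_1\notin\{X_2,X_3\}$.

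## Appendix: Proof of (10)

Fix a valid protocol with $k\ge nm^2$, so that $\Pr(Z=0)\le1/n$. All estimates below are uniform in $k$ and in the protocol.

*Reduction to running maxima.* Choose a uniform letter $j$ independently of everything else, and follow the process $A_v=k\Pr(X_v=j\mid M^i)$. It is a martingale that starts at $(1,\dots,1)$ and moves one coordinate at a time. Its final value satisfies $\mathbb E[A_v\ln A_v]=I(X_v;M)$. If $Z=1$, then by (2) it vanishes on all blocks of $\mathcal D(c)$ for some codeword $c$.

Send messages one bit at a time, so that each step has at most two outcomes. Replace each step by a Brownian motion in the moving coordinate, run until it hits one of the two possible next values. This preserves the law of the steps. Let $\theta$ be the time at which the protocol ends. After $\theta$, run the coordinates in turn as Brownian motions until each hits zero.

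Write $\mathcal F_t$ for the filtration, $A_v^*(t)=\max_{t'\le t}A_v(t')$, and $T_v=A_v^*(\infty)$. At any stopping time $\sigma$, optional stopping gives
$$\Pr(T_v\ge s\mid\mathcal F_\sigma)=A_v(\sigma)/s\qquad\text{for }s>A_v^*(\sigma). \tag{11}$$
No two coordinates move together. So the product of two coordinates, each stopped at a fixed level, is a bounded martingale. It follows that the $T_v$ are pairwise independent given $\mathcal F_\sigma$.

At time $\theta$, integrating Doob's maximal inequality gives $\mathbb EA_v^*\le1+\mathbb E[A_v\ln A_v^*]$. Apply $\ln y\le\varepsilon y-1+\ln(1/\varepsilon)$ to $y=A_v^*/A_v$ to obtain
$$(1-\varepsilon)\,\mathbb EA_v^*(\theta)\le I(X_v;M)+\ln(1/\varepsilon).$$
Take $\varepsilon=1/\ln n$, and put $L=n\ln n$. It now suffices to prove that, with probability $1-o(1)$,
$$\sum_vA_v^*(\theta)\ge1.003\,nL. \tag{12}$$

*Good blocks.* For a block $B$, let $A_B$ and $A_B^*$ be the sums of $A_v$ and $A_v^*$ over $B$. Put $Y_B=\sum_{v\in B}\min(T_v,n)$. By (11) and pairwise independence, $\mathbb EY_B\ge L$ and $\operatorname{Var}Y_B\le2n^2$.

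Let $\eta=1/2000$. Call $B$ *good* if $\mathbb E[Y_B|\mathcal F_t]\ge(1-\eta)L$ for all $t\le\infty$. By the $L^2$ maximal inequality, a block fails to be good with probability at most $2/(\eta\ln n)^2$. By Markov's inequality, with probability $1-o(1)$ at most $\eta n$ blocks fail.

Integrating (11) gives $\mathbb E[\min(T_v,n)|\mathcal F_t]\le A_v^*(t)+A_v(t)\ln n$. So a good block satisfies
$$A_B^*(t)+A_B(t)\ln n\ge(1-\eta)L\qquad\text{for all }t. \tag{13}$$

*The time of commitment.* Call $B$ *open* once $A_B^*\ge L/2$. Initially no block is open, and blocks open one at a time. Let $\sigma$ be the first time at which $0.96n$ blocks are open, or $\theta$ if that is earlier. Let $\mathcal O$ be the set of blocks open at $\sigma$.

Choose $\hat c\in\mathcal C$ to minimize $|\mathcal O\setminus\mathcal D(\hat c)|$, breaking ties by a fixed rule. Let $\Gamma$ be the set of parties in the blocks of $\mathcal D(\hat c)\setminus\mathcal O$. This set is $\mathcal F_\sigma$-measurable. Define
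$$\nu=\sum_{v\in\Gamma}A_v(\sigma),\qquad Y=\sum_{v\in\Gamma}\big(\min(T_v,n^2)-L\big)^+.$$
Every $v\in\Gamma$ has $A_v^*(\sigma)<L$. So (11) and conditional pairwise independence give
$$\mathbb E[Y|\mathcal F_\sigma]=\nu\ln(n/\ln n),\qquad\operatorname{Var}(Y|\mathcal F_\sigma)\le2\nu n^2.$$
By Chebyshev's inequality, the following implication holds with probability $1-o(1)$:
$$\nu\ge0.01n^2\quad\Longrightarrow\quad Y\ge0.004\,nL. \tag{14}$$

*Counting the cost.* Assume that $Z=1$, that at most $\eta n$ blocks are not good, and that (14) holds. Let $c$ be a codeword for which $A(\theta)$ vanishes on $\mathcal D(c)$. For parties in those blocks, $A_v^*(\theta)=T_v$. Hence
$$\sum_{B\in\mathcal D(c)}A_B^*(\theta)\ge\sum_{B\in\mathcal D(c)}Y_B\ge(1-\eta)^2nL\ge0.999\,nL. \tag{15}$$
Every good block of $\mathcal D(c)$ is open by time $\theta$, so $|\mathcal O|=0.96n$.

*Case I: $|\mathcal O\setminus\mathcal D(c)|\ge0.02n$.* These blocks contribute at least $0.01\,nL$ in addition to (15), which proves (12).

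*Case II: $|\mathcal O\setminus\mathcal D(c)|<0.02n$.* The same inequality holds for $\hat c$. So $\mathcal D(c)$ and $\mathcal D(\hat c)$ share more than $0.92n$ blocks, and the distance of the code forces $\hat c=c$.

The set $\Gamma$ consists of at least $0.04n$ blocks. By (13), each good one has $A_B(\sigma)\ge(\frac12-\eta)n$. Thus $\nu\ge0.01n^2$, and (14) gives $Y\ge0.004\,nL$. Since $L\ge n$,
$$T_v\ge\min(T_v,n)+\big(\min(T_v,n^2)-L\big)^+.$$
Summing over the parties in the blocks of $\mathcal D(c)$ gives
$$\sum_vA_v^*(\theta)\ge\sum_{B\in\mathcal D(c)}Y_B+Y\ge1.003\,nL.$$
This proves (12), and with it (10). ∎
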